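# A Short Proof of the Structure of Optimal Pay in Gig Economy Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delarue, Lian, and Qin study a platform that fills identical requests by making sequential take-it-or-leave-it offers to workers. Their main structural result describes optimal pay when market conditions are known. Pay lies on the rising part of a convex hull, is myopic when workers are scarce, rises weakly after a rejection that leaves the request open, and falls weakly when a request leaves. We give a short, self-contained proof of this result in their full generality: independent reservation wages from any common finite distribution, any cancellation probability, and revenue at least the lowest wage. Ties may be broken by any fixed priority order. After adding one fictitious state, we show that every marginal value lies between two neighboring marginal values of the next period. One induction, with no case analysis, then gives all the inequalities needed. We also show that their regret bounds for the direct-commit and probe-and-commit policies are false as stated, and we prove corrected versions for a two-point global factor by changing one constant in both the policies and the bounds.

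**Key words:** Gig economy, dynamic pricing, dynamic programming, interlacing, monotone policies

## 1 Introduction

Ride-hailing and delivery platforms often quote pay to one worker at a time and revise the quote when it is declined. A low quote protects the platform's margin, but it may use up a worker and lose an impatient customer. The right quote therefore depends on how many requests and workers remain.

Delarue, Lian, and Qin (hereafter DLQ) model this tradeoff as a dynamic program. Their Theorems 1 and 2 characterize its solution when the *global factor*, a shift common to all reservation wages, is known. We regard this characterization as their main theorem, since their commitment and sampling heuristics are built from the policy it describes. Their proof uses a three-part lemma on marginal values, an auxiliary Lipschitz function, a separate induction for the case of scarce workers, and two geometric arguments.

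In this paper, we derive the characterization from a single observation. Take two states that differ by one request and make the same offer in both. The immediate profits cancel, and the remaining difference is a weighted average of two marginal values of the next period. The difference between the optimal values must then lie between those two marginal values. A fictitious state makes this true at the boundary as well. The complete proof is Appendix A, and it uses no outside result.

We then consider DLQ's regret bounds for an unknown global factor, their Theorems 3 and 4. These cannot be proved as stated, and we give counterexamples. Both bounds hold once one constant is enlarged, in the policies as well as in the bounds. We do not treat their Theorem 5, on the value of dynamic over static pay.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 state the results for a known and an unknown global factor. Proofs are in the appendices.

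## 2 Related literature

The individual tools we use are standard. Our contribution to the structural result is a shorter route to it.

**Sequential pay offers.** The model and the statements of Theorems 1 and 2 are due to DLQ. The inequalities in our Lemma 1 appear in their Lemma 2, which we do not use. Ma et al. (2026) study a single job offered to heterogeneous workers. They show that the welfare-optimal total wage rises weakly after each rejection, and their analysis also relies on a monotone 1-Lipschitz function.

**Dynamic pricing with limited inventory.** Monotonicity of prices in inventory and time is classical (Gallego and van Ryzin 1994, Bitran and Mondschein 1997, Zhao and Zheng 2000). The usual discrete-time treatment first proves concavity in inventory by induction and then deduces monotonicity in time (Talluri and van Ryzin 2004, Chapter 5). Anari et al. (2018) prove concavity in an online selection problem by induction and case analysis. In our argument, concavity, monotonicity in time, and the comparison along diagonals all come from one two-sided inequality.

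**Sequential assignment.** The closest ancestor of our argument is Derman et al. (1972). Each of their thresholds is the mean of a random value clipped to the interval between two earlier thresholds, so successive thresholds interlace. Using their formula here would require converting pay levels into ironed virtual values (Myerson 1981) and encoding cancellations. We obtain interlacing without this reduction and without solving any maximization.

**Dynamic programming techniques.** Bounding a difference of maxima by pointwise differences is the familiar step behind contraction arguments (Blackwell 1965). Replacing a capacity boundary by a linear penalty is a known device in revenue management (see Lautenbacher and Stidham 1999). We choose the penalty by the ratio identity of Dinkelbach (1967), so that the Bellman equation holds exactly at the boundary. Comparing maximizers by adding two optimality inequalities is standard comparative statics (Topkis 1998).

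## 3 Model Description

### 3.1 Assumptions

There are $m$ requests, each worth $v$, and $n$ workers, each of whom receives at most one offer. Worker $i$ accepts pay $p$ if $p\ge W_i+C$. The $W_i$ are i.i.d. with distribution function $F$ and support $\mathcal W=\{w_1<\dots<w_K\}\subset[0,\infty)$, and they are independent of the global factor $C$.

An acceptance earns $v-p$ and removes a request. After a rejection, the request is canceled independently with probability $q\in[0,1]$. We assume $\bar v:=v-w_1\ge0$, since otherwise every trade loses money.

### 3.2 The Bellman Equation

A known global factor can be subtracted from both revenue and pay, so until Section 5 we take $C=0$. Define

$$\ell(p)=F(p)(v-p),\qquad \alpha(p)=q+(1-q)F(p).$$

These are the expected immediate profit of an offer and the probability that the request leaves, whether served or canceled. The optimal value satisfies $V(0,n)=V(m,0)=0$ and, for $m\ge1$ and $n\ge0$,

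$$V(m,n+1)=\max_{p\in\mathcal W}\Big\{\ell(p)+\alpha(p)V(m-1,n)+\big(1-\alpha(p)\big)V(m,n)\Big\}.\tag{1}$$

This is DLQ's equation (8). Like them, we take offers from $\mathcal W$. Remark 1 in Appendix A confirms that this loses nothing.

When several offers are optimal, we select the first in an arbitrary but fixed priority order on $\mathcal W$, and we call it $p(m,n)$. Some convention is needed for monotonicity, since a policy could otherwise alternate between tied offers. We write $w^*$ for the first maximizer of $\ell$.

## 4 Optimal Pay When the Global Factor Is Known

### 4.1 Structure of the Optimal Policy

The first result restricts the pay levels that can be used. By the *upper convex hull* we mean the graph of the least concave function on $[F(w_1),1]$ that lies weakly above the points $(F(w),\ell(w))$, $w\in\mathcal W$.

**Theorem 1** (DLQ, Theorem 1). *Under the assumptions of Section 3, let $p\in\mathcal W$ be any optimal offer in any state. Then $(F(p),\ell(p))$ lies on the upper convex hull, and the hull is nondecreasing up to that point. If $p$ is the lowest optimal offer in that state, the hull is strictly increasing up to that point.*

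The distinction matters only when $\ell$ has several maximizers, in which case all of them are optimal for the last worker. The second result describes how pay moves with the state.

**Theorem 2** (DLQ, Theorem 2). *Under the assumptions of Section 3, including a fixed priority order for ties:*

1. *If $m\ge n\ge1$, then $p(m,n)=w^*$.*
2. *For all $m\ge1$ and $n\ge2$,*
$$p(m,n)\le p(m,n-1)\le p(m+1,n).$$

Thus pay is weakly increasing in $m$ and weakly decreasing in $n$, and it weakly decreases when both fall by one.

### 4.2 Why the Structure Holds

The optimal offer depends on the state only through the marginal value of a request, $d(m,n)=V(m,n)-V(m-1,n)$. We complete the table of marginal values with a column $m=0$ whose entries all equal

$$R=\max_{p\in\mathcal W}\frac{\ell(p)}{\alpha(p)}.\tag{2}$$

This is the best expected profit from one request under a constant offer and an unlimited supply of workers.

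**Table 1:** Marginal values $d(m,n)$ for $v=8$, $q=0$, and wages uniform on $\{0,2\}$.

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| $n=0$ | 8 | 0 | 0 | 0 |
| $n=1$ | 8 | 6 | 0 | 0 |
| $n=2$ | 8 | 7 | 5 | 0 |
| $n=3$ | 8 | 7.5 | 6 | 4.5 |

Each entry with $m,n\ge1$ lies between the entry above it and the entry above and to its left. The top row is sorted, so every row is sorted. Hence entries rise down columns and fall down diagonals. Since a larger marginal value calls for a weakly lower offer, Theorem 2 follows.

The added column also gives the bound in DLQ's Proposition 5.

**Corollary 1.** *In the setting of Theorem 2, let $p_s$ be the first maximizer in (2). Then $p_s\le p(m,n)\le w^*$ and $V(m,n)\le mR$ for all $m,n\ge1$.*

## 5 Regret Bounds When the Global Factor Is Unknown

### 5.1 Policies and Benchmark

Now let $C=c>0$ with probability $\mu$, and $C=0$ otherwise. Write $V^0,V^c$ for the full-information values and $\pi^0,\pi^c$ for the corresponding policies. If $c\le\bar v$, then $V^c$ solves (1) with revenue $v-c$, and $\pi^c$ adds $c$ to the offers of that problem. If $c>\bar v$, then $V^c=0$. The *regret* of a policy is $\mathbb E\,V^C(m,n)$ minus its expected profit.

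For a parameter $\theta\ge0$, let

$$L_\theta(\mu)=\min\{\mu\theta,\,(1-\mu)c\}.$$

*Direct-Commit*, $\mathrm{DC}_\theta$, follows $\pi^0$ if $\mu\theta\le(1-\mu)c$ and follows $\pi^c$ otherwise. *Probe-and-Commit*, $\mathrm{PC}_\theta(p)$, first offers $p$, which is accepted with probability $P_{\rm acc}=\mu F(p-c)+(1-\mu)F(p)$. It observes the response $Y$ and then runs $\mathrm{DC}_\theta$ with the posterior $\mu_Y$. Consider the bounds

$$\mathrm{Regret}(\mathrm{DC}_\theta)\le L_\theta(\mu)\min\{m,n\},\tag{3}$$

$$\mathrm{Regret}(\mathrm{PC}_\theta(p))\le\bar v-P_{\rm acc}\,(v-p)+\min\{m,n-1\}\,\mathbb E\,L_\theta(\mu_Y).\tag{4}$$

Set $\gamma=(\bar v-c)^+$ and $\beta=\min\{c,\gamma\}$. DLQ's Theorems 3 and 4 assert (3) and (4) with $\theta=\beta$.

### 5.2 Counterexamples

**Proposition 1.** *With $\theta=\beta$, both (3) and (4) fail for $\mathcal W=\{0\}$, $v=10$, $c=1$, and $\mu=1/4$. The first fails at $m=n=1$, and the second at $m=n=2$ with probe $p=1$.*

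A small rise in reservation wages can turn acceptances into rejections, which costs the whole margin rather than $c$. The error enters in Step 2 of the proof of DLQ's Proposition 7. There the term $V^0(m,n;v)-V^0(\tilde\pi^0;m,n;v)$ is treated as nonpositive, whereas optimality makes it nonnegative.

### 5.3 Corrected Guarantees

**Theorem 3.** *Under the assumptions of Sections 3.1 and 5.1, bound (3) holds with $\theta=\gamma$. The constant cannot be improved in general: if $K=m=n=1$, every policy has regret at least $L_\gamma(\mu)$.*

**Theorem 4.** *Under the same assumptions, bound (4) holds with $\theta=\gamma$ for all $m,n\ge1$ and $p\ge0$. Moreover, with $A=\mu\gamma$, $B=(1-\mu)c$, and $G(p)=BF(p)-AF(p-c)$,*

$$\mathbb E\,L_\gamma(\mu_Y)=\min\{A,\;B,\;B-G(p)\}.$$

*In particular, the last term of (4) depends on the probe only through $G(p)$ and is weakly decreasing in $G(p)$.*

When $c\ge\bar v/2$ we have $\beta=\gamma$, so these are exactly DLQ's statements. When $c<\bar v/2$, the belief threshold for committing to $\pi^c$ moves from $1/2$ to $c/\bar v$. A platform that fears a small increase in reservation wages should therefore be readier to pay for it.

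## 6 Conclusion and Discussion

The structure of full-information pay rests on one fact: an offer has the same immediate profit and the same chance of removing a request, however many requests remain. Marginal values therefore interlace, and the properties of the optimal policy follow. The same inequalities support the corrected regret bounds. Our argument does not describe the optimal learning policy, in which an offer also changes the platform's belief.

## References

Anari N, Niazadeh R, Saberi A, Shameli A (2018) Linear programming based near-optimal pricing for laminar Bayesian online selection. arXiv:1807.05477.

Bitran GR, Mondschein SV (1997) Periodic pricing of seasonal products in retailing. *Management Science* 43(1):64–79.

Blackwell D (1965) Discounted dynamic programming. *Annals of Mathematical Statistics* 36(1):226–235.

Delarue A, Lian Z, Qin T (n.d.) Learning pay strategies with small samples in gig economy platforms. Manuscript.

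Derman C, Lieberman GJ, Ross SM (1972) A sequential stochastic assignment problem. *Management Science* 18(7):349–355.

Dinkelbach W (1967) On nonlinear fractional programming. *Management Science* 13(7):492–498.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8):999–1020.

Lautenbacher CJ, Stidham S (1999) The underlying Markov decision process in the single-leg airline yield-management problem. *Transportation Science* 33(2):136–146.

Ma H, Ma W, Romero M (2026) Sequential offering in on-demand platforms: On the optimality of greedy ranking. arXiv:2609.08001.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Talluri KT, van Ryzin GJ (2004) *The Theory and Practice of Revenue Management* (Kluwer).

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press).

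Zhao W, Zheng YS (2000) Optimal dynamic pricing for perishable assets with nonhomogeneous demand. *Management Science* 46(3):375–388.

# Appendices

## A Proofs: Known Global Factor

### A.1 Auxiliary Result

On $\mathcal W$ we have $0<\alpha\le1$. Since $\ell(w_1)\ge0$, we have $R\ge0$, and (2) says that $\max_{p\in\mathcal W}\{\ell(p)-\alpha(p)R\}=0$. Hence, if we set $V(-1,n)=-R$, equation (1) also holds at $m=0$.

For $m,n\ge0$, define $d(m,n)=V(m,n)-V(m-1,n)$. Then $d(0,n)=R$ for all $n$, and row $n=0$ is $(R,0,0,\dots)$.

**Lemma 1** (Interlacing). *For all $m\ge1$ and $n\ge0$,*

$$d(m,n)\le d(m,n+1)\le d(m-1,n).\tag{5}$$

*Proof.* At every offer $p$, the expressions maximized in (1) for $V(m,n+1)$ and $V(m-1,n+1)$ differ by

$$\alpha(p)\,d(m-1,n)+\big(1-\alpha(p)\big)\,d(m,n).$$

If the difference of two functions always lies in an interval, so does the difference of their maxima. Thus $d(m,n+1)$ lies between $d(m,n)$ and $d(m-1,n)$.

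If row $n$ is nonincreasing in $m$, this is (5). Row $n+1$ is then nonincreasing too, because $d(m+1,n+1)\le d(m,n)\le d(m,n+1)$ for all $m\ge0$. Row $0$ is nonincreasing, so induction on $n$ completes the proof. □

Each column starts from a nonnegative entry and increases, and each row starts from $R$ and decreases. Therefore

$$0\le d(m,n)\le R.\tag{6}$$

### A.2 Proofs of Theorem 1, Theorem 2, and Corollary 1

For $m,n\ge1$, let $\lambda(m,n)=(1-q)\,d(m,n-1)\ge0$. Equation (1) can be rewritten as

$$V(m,n)=V(m,n-1)-q\,d(m,n-1)+\max_{p\in\mathcal W}\{\ell(p)-\lambda(m,n)F(p)\}.\tag{7}$$

**Proof of Theorem 1.** If $p$ is optimal, then by (7) the line of slope $\lambda(m,n)\ge0$ through $(F(p),\ell(p))$ lies weakly above all the points $(F(w),\ell(w))$. So this point is on the hull, and the concave hull is nondecreasing up to it. If $p$ is the lowest optimal offer, then $\ell(w)<\ell(p)$ for every $w<p$ in $\mathcal W$. The hull segment arriving at the point then has positive slope, and by concavity so do all earlier segments. □

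**Proof of Theorem 2.** Let $P(\lambda)$ be the first maximizer of $\ell-\lambda F$ on $\mathcal W$, so that $p(m,n)=P(\lambda(m,n))$. If $\lambda<\lambda'$, adding the optimality inequalities for $p=P(\lambda)$ and $p'=P(\lambda')$ gives

$$(\lambda'-\lambda)\big(F(p)-F(p')\big)\ge0.$$

Since $F$ is strictly increasing on $\mathcal W$, the function $P$ is nonincreasing.

*Item 1.* For $m\ge n$, following a diagonal in (5) gives $0\le d(m,n-1)\le d(m-n+1,0)=0$. Hence $p(m,n)=P(0)=w^*$.

*Item 2.* By (5), $d(m,n-1)\ge d(m,n-2)\ge d(m+1,n-1)$. Multiply by $1-q$ and apply $P$. □

**Proof of Corollary 1.** By (6), $P((1-q)R)\le p(m,n)\le P(0)=w^*$. The function $\ell-(1-q)RF$ differs from $\ell-\alpha R$ by a constant, so its maximizers are those of $\ell/\alpha$. Thus $P((1-q)R)=p_s$. Finally, $V(m,n)=\sum_{j=1}^m d(j,n)\le mR$. □

**Remark 1.** Allowing all offers $p\ge0$ does not raise the maximum in (7). An offer $p>w_1$ outside $\mathcal W$ is worse than the largest wage below it. An offer $p<w_1$ scores $0$, while $w_1$ scores $F(w_1)(\bar v-\lambda(m,n))$. This score is nonnegative, because $\ell\le\bar vF\le\bar v\alpha$ on $\mathcal W$ gives $\lambda(m,n)\le R\le\bar v$.

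## B Proofs: Unknown Global Factor

### B.1 Auxiliary Result

**Lemma 2.** *Let $m,n\ge1$ in the problem of Section 3.2.*

1. *Every optimal offer $w\in\mathcal W$ satisfies $v-w\ge\lambda(m,n)\ge0$.*
2. *$V(m,n)\le\bar v+V(m',n-1)$ for $m'\in\{m-1,m\}$.*

*Proof.* By optimality and Remark 1, $F(w)(v-w-\lambda(m,n))\ge0$. Since $F(w)>0$, item 1 follows.

For item 2, equations (1), (2), and (6) give

$$V(m,n)-V(m-1,n-1)=\max_{p\in\mathcal W}\{\ell(p)+(1-\alpha(p))\,d(m,n-1)\}\le R\le\bar v.$$

Also, $V(m-1,n-1)\le V(m,n-1)$ by (6). □

### B.2 Proofs of Proposition 1, Theorem 3, and Theorem 4

**Proof of Proposition 1.** Here $\beta=1$ and $L_\beta(\mu)=1/4$, so $\mathrm{DC}_\beta$ follows $\pi^0$ and offers $0$. For $m=n=1$, it loses $9$ with probability $1/4$. Its regret is $9/4$, while the right side of (3) is $1/4$.

For $m=n=2$, the probe $p=1$ is always accepted and leaves the belief unchanged, so the second offer is $0$. The expected profit is $9+\frac34\cdot10=16.5$, and the benchmark is $\frac34\cdot20+\frac14\cdot18=19.5$. The regret is $3$, while the right side of (4) is $1+\frac14$. □

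**Proof of Theorem 3.** Let $h=\min\{m,n\}$, which bounds the number of requests served.

*Committing to $\pi^0$.* There is no loss if $C=0$. If $C=c$, the policy earns at least $0$, since its offers are at most $v$ by Lemma 2, while $V^c(m,n)\le\gamma h$. The regret is at most $\mu\gamma h$.

*Committing to $\pi^c$.* This occurs only if $\gamma>0$, so the results above apply with revenue $v-c$. There is no loss if $C=c$. Let $Z$ be the value of $\pi^c$ when $C=0$. We show that $Z\ge V^c$ by induction on $n$. Both vanish if $m=0$ or $n=0$.

In state $(m,n)$, the policy offers $w+c$, where $w$ is optimal for revenue $v-c$. Write $d=d(m,n-1)$ and $\lambda=\lambda(m,n)$ for that problem. Then

$$\begin{aligned}Z(m,n)&\ge V^c(m,n-1)-qd+F(w+c)(v-c-w-\lambda)\\&\ge V^c(m,n-1)-qd+F(w)(v-c-w-\lambda)=V^c(m,n).\end{aligned}$$

The first inequality is the induction hypothesis, and the second uses item 1 of Lemma 2.

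Using the offers of $\pi^0$ in the problem with revenue $v-c$ shows that $V^c(m,n)\ge V^0(m,n)-ch$. Hence $Z(m,n)\ge V^0(m,n)-ch$, and the regret is at most $(1-\mu)ch$. The policy $\mathrm{DC}_\gamma$ chooses the smaller of the two bounds, which proves (3).

*Lower bound.* Let $K=m=n=1$. An offer below $w_1+c$ loses $\gamma$ when $C=c$. Any other offer loses at least $c$ when $C=0$. No offer beats the benchmark in either regime, so every offer, and every mixture of offers, has regret at least $L_\gamma(\mu)$. □

**Proof of Theorem 4.** Let $m'\in\{m-1,m\}$ be the number of requests left after the probe. By Lemma 2,

$$V^C(m,n)\le\bar v+V^C(m',n-1)$$

in either regime. (When $C=c>\bar v$, both values are zero.)

The probe earns $P_{\rm acc}(v-p)$ in expectation. Given $Y$ and $m'$, the probability that $C=c$ is $\mu_Y$, because cancellations carry no information about $C$. By Theorem 3, the conditional expected profit from the remaining workers falls short of that of the benchmark $V^C(m',n-1)$ by at most $L_\gamma(\mu_Y)\min\{m,n-1\}$. Taking expectations gives (4).

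By Bayes' rule,

$$\mathbb E\,L_\gamma(\mu_Y)=\min\{AF(p-c),\,BF(p)\}+\min\{A(1-F(p-c)),\,B(1-F(p))\}.$$

This is the least of the four possible sums, which are $A$, $B$, $B-G(p)$, and $A+G(p)$. The last can be dropped, since

$$A+G(p)\ge BF(p)+A(1-F(p))\ge\min\{A,B\}.\qquad\square$$
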